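# Tell-Tale Systems and the Learnability of Co-r.e. Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao and Stephan characterised by tell-tale sets the classes that are conservatively learnable with co-r.e. indices, and showed that these classes are prudently learnable. The present paper removes the assumption of conservativeness. Tell-tale systems of orders $1,2,\ldots,*$ are introduced. Order $1$ characterises conservative learning, order $*$ characterises explanatory learning, and a weak form of order $*$ characterises behaviourally correct learning, each for arbitrary classes of co-r.e. sets. The orders form a strict hierarchy. The systems may be enumerated relative to the halting problem, but not relative to any oracle that it fails to compute. The prudence result is also extended to both criteria, under a restriction on the languages which is shown to be optimal among restrictions of its kind. As applications, learnability of uniformly co-r.e. families is proved to be $\Sigma^0_5$-complete, and the question left open by Gao and Stephan is answered.

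## 1 Introduction

In Gold's [13] model of inductive inference, a machine receives the members of an unknown language one at a time and answers with programs that are meant to describe the language. Since non-members are never presented, the data cannot contradict a conjecture that is too large. Angluin [1] met this difficulty with *tell-tale sets*: finite subsets of a language which lie in no smaller language of the class. She proved that a uniformly recursive family is learnable exactly when such sets can be uniformly enumerated. Zeugmann, Lange and Kapur [18] found the corresponding condition for conservative learners, which revise only those conjectures that the data contradict. De Jongh and Kanazawa [10] carried both results over to uniformly r.e. families.

What can be learnt also depends on the kind of program requested; see [4] for the case of decision procedures. Gao and Stephan [12] studied programs that enumerate the complement of the language. Their main theorem says that conservative learnability, prudent conservative learnability and the existence of a covering family with effective tell-tales are then equivalent. They also showed that the theorem does not transfer as it stands to explanatory learning: some explanatorily learnable classes have no conservative learner, and some have no prudent one. For general classes, the two basic criteria, explanatory and behaviourally correct learning, were thus left without a characterisation.

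The main result here, Theorem 11, supplies both characterisations. A conservative learner abandons a conjecture on account of a single datum. In a *tell-tale system of order $k$*, up to $k$ data may refute a conjecture jointly, and the conjecture is computed from the refuting sets themselves. One consequence is that a class is explanatorily learnable if and only if it becomes conservatively learnable when each language is replaced by the collection of its nonempty finite subsets. For conservative learning itself, the theorem weakens the known sufficient conditions by admitting the halting problem as an oracle. Theorem 13 extends the statement on prudence. In particular, every learnable class becomes prudently learnable under the recoding $x\mapsto 2x$.

The remaining results show that these statements are sharp. The oracle cannot be strengthened (Example 12), the hypothesis for prudence cannot be dropped (Example 14), the logical complexity of the conditions cannot be lowered (Theorem 16), and no finite order suffices (Theorem 17). Theorem 18 settles the question at the end of Section 5 of [12].

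Several ideas are taken from earlier work. Supplementing a tell-tale by finite sets that warn the learner off a conjecture goes back to de Jongh and Kanazawa [10], who work with a given r.e. numbering of the class. The non-effective counterpart is the description of learnability by locally closed sets [3, 9]. Withdrawing a co-r.e. conjecture by emptying it, and ordering the data by size, are devices of [12]. The proof of Theorem 13 adapts the technique of spoiling unsound conjectures, known as poisoning [2, 7].

**Notation 1.** Unexplained recursion theory can be found in [17]. The partial-recursive functions are $\varphi_0,\varphi_1,\ldots$, the domain of $\varphi_e$ is $W_e$, and $W_{e,s}$ is the finite part of $W_e$ enumerated in $s$ steps. The number $e$ is a *co-r.e. index* of $\overline{W}_e=\mathbb N-W_e$. The halting problem is $\mathbb K$, and $\langle\cdot,\cdot\rangle$ is a recursive pairing bijection, extended to triples. Put $A\oplus B=\{2x:x\in A\}\cup\{2x+1:x\in B\}$, and define $A\oplus B\oplus C$ likewise with residues modulo $3$. The prefix relation is $\preceq$. For a sequence $\sigma$ over $\mathbb N\cup\{\#\}$, $\mathrm{range}(\sigma)$ is the set of *numbers* in $\sigma$. Finite sets are given by canonical indices. When a learner conjectures an explicitly given finite or cofinite set, it uses an index that depends only on that set.

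**Definition 2.** A class is *uniformly r.e.* (*uniformly co-r.e.*) if it has a listing $L_0,L_1,\ldots$ for which $\{\langle i,x\rangle:x\in L_i\}$ is r.e. (co-r.e.).

**Definition 3.** For $k\geq1$, let $L^{[k]}$ consist of the nonempty subsets of $L$ with at most $k$ elements. Let $L^{[*]}$ consist of all nonempty finite subsets of $L$. For $k\in\{1,2,\ldots,*\}$, put $\mathcal C^{[k]}=\{L^{[k]}:L\in\mathcal C\}$. This is regarded as a class of languages by means of a recursive bijection between $\mathbb N^{[k]}$ and $\mathbb N$. For $k=1$ the bijection sends $\{x\}$ to $x$, so that $\mathcal C^{[1]}=\mathcal C$.

## 2 Learnability

A *text* for $L$ is an infinite sequence over $L\cup\{\#\}$ in which all members of $L$ occur. A *learner* is a total function $M:(\mathbb N\cup\{\#\})^*\to\mathbb N$, recursive unless an oracle is mentioned. Its *conjecture* on $\sigma$ is $h_M(\sigma)=\overline W_{M(\sigma)}$.

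i. [13] $M$ *explanatorily* ($Ex_{co\text{-}r.e.}$) learns $L$ if its outputs on every text for $L$ converge to one co-r.e. index of $L$.

ii. [8] $M$ *behaviourally correctly* ($BC_{co\text{-}r.e.}$) learns $L$ if, on every text for $L$, almost all of its conjectures equal $L$.

A class is learnt when each of its members is. The criterion $Ex_{r.e.}$ is defined in the same way, with the output $e$ read as $W_e$.

**Definition 4.**

i. [1] $M$ is *conservative* if $M(\sigma\tau)\neq M(\sigma)$ implies $\mathrm{range}(\sigma\tau)\not\subseteq h_M(\sigma)$. Explanatory learning by such a learner is denoted by $Cnsv_{co\text{-}r.e.}$.

ii. [16] $M$ is *prudent* ($Prud$) if it learns each set $h_M(\sigma)$ under the criterion in question.

iii. [2] $M$ is *non-U-shaped on* $\mathcal C$ if there is no text for any $L\in\mathcal C$ on which it conjectures $L$ and later a different set.

The following standard fact will be needed.

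**Lemma 5 (Blum and Blum [6]; see also [14]).** *If $M$ $BC_{co\text{-}r.e.}$ learns $L$, there is a $\sigma\in(L\cup\{\#\})^*$ with $h_M(\sigma\tau)=L$ for all $\tau\in(L\cup\{\#\})^*$. If $M$ $Ex_{co\text{-}r.e.}$ learns $L$, one can also require $M(\sigma\tau)=M(\sigma)$ for these $\tau$.*

Such a $\sigma$ is a *locking sequence*. It remains one when members of $L$ are appended to it.

## 3 Characterisations of conservative, explanatory and behaviourally correct learning

The result to be extended reads as follows.

**Theorem 6 (Gao and Stephan [12, Theorem 12]).** *For a class $\mathcal C$ of co-r.e. sets, $Cnsv_{co\text{-}r.e.}$ learnability and $PrudCnsv_{co\text{-}r.e.}$ learnability are each equivalent to the existence of a uniformly co-r.e. family $\{L_0,L_1,\ldots\}\supseteq\mathcal C$ and uniformly r.e. finite sets $H_n\subseteq L_n$ such that $H_n\subseteq L_m\subseteq L_n$ implies $L_m=L_n$. One may also require that canonical indices of the $H_n$ be computable.*

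In the next definition, the set $L_n$ of permitted data is replaced by a set of permitted combinations of data.

**Definition 7.** Let $k\in\{1,2,\ldots,*\}$. A *test of order $k$* is a pair $(H,P)$ of a finite set $H\subseteq\mathbb N$ and a co-r.e. set $P\subseteq\mathbb N^{[k]}$, coded by a canonical index and a co-r.e. index. It *accepts* $X\subseteq\mathbb N$ if $H\subseteq X$ and $X^{[k]}\subseteq P$. For finite $D$, put
$$P(D)=\{x:(D\cup\{x\})^{[k]}\subseteq P\}.$$
A set $\mathcal T$ of tests of order $k$ is a *tell-tale system of order $k$* for $\mathcal C$ if

- every $L\in\mathcal C$ is accepted by a test in $\mathcal T$;
- whenever $(H,P)\in\mathcal T$ accepts some $L\in\mathcal C$, one has $P(\emptyset)=L$.

For a *weak* tell-tale system, the conclusion $P(\emptyset)=L$ is relaxed to: $P(D)=L$ for some finite $D\subseteq L$.

A system is r.e., or $\mathbb K$-r.e., if it is given by such a set of codes. It is *normal* if it is given by a recursive sequence $(H_n,P_n)_{n\in\mathbb N}$ such that every $X\subseteq\mathbb N$ is accepted by test $n$ for at most one $n$.

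**Remark 8.** A co-r.e. index of $P(D)$ is computable from $D$ and the test. If $(H,P)$ accepts $X$, then it accepts every set between $H$ and $X$, and
$$X\subseteq P(E)\subseteq P(D)\quad\text{for all finite }D\subseteq E\subseteq X.\tag{1}$$
This gives the following *maximality property*: a test in a weak system for $\mathcal C$ which accepts some $L\in\mathcal C$ accepts no proper superset of $L$.

For $k=1$, both versions of the second condition say that $H\subseteq L\subseteq P$ implies $L=P$. Thus the pairs $(H_n,L_n)$ of Theorem 6 form a system of order $1$. A system of finite order $k$ yields one of any higher order $k'$ on replacing $P$ by $\{D\in\mathbb N^{[k']}:D^{[k]}\subseteq P\}$.

**Lemma 9.** *A class with a $\mathbb K$-r.e. tell-tale system of order $k$ has a normal one of order $k$. The same holds for weak systems.*

**Proof.** Choose a recursive predicate $R$ such that the code $t$ belongs to the system if and only if $\exists a\forall b\,R(t,a,b)$. If $t$ codes $(H,P)$ and $n=\langle t,a\rangle$, put $H_n=H$ and
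$$P_n=\begin{cases}P&\text{if }\forall b\,R(t,a,b);\\ \emptyset&\text{otherwise.}\end{cases}$$
The sets $P_n$ are uniformly co-r.e. A test with $P_n=\emptyset$ can accept only $\emptyset$, and it has $P_n(\emptyset)=\emptyset$. Hence this recursive sequence is again a system, or a weak system, for the class.

For a binary string $\alpha$, let $\alpha^+$ and $\alpha^-$ be the sets of positions of its ones and zeroes. Say that $\alpha$ *rejects* $m$ if $H_m\cap\alpha^-\neq\emptyset$, or if a member of $(\alpha^+)^{[k]}$ is enumerated into the complement of $P_m$ within $|\alpha|$ steps. Rejection is decidable and passes to extensions. Moreover, test $m$ fails to accept $X$ exactly when some prefix of the characteristic function $\chi_X$ rejects $m$.

Say that $\alpha$ *selects* $n$ if $H_n\subseteq\alpha^+$ and $\alpha$ rejects all $m<n$. If $\alpha$ selects $n$ and no proper prefix of $\alpha$ does, assign to $(n,\alpha)$ the test
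$$\bigl(\alpha^+,\;P_n\cap(\mathbb N-\alpha^-)^{[k]}\bigr).$$
To every other pair assign $(\{0\},\emptyset)$, which accepts nothing.

The displayed test accepts $X$ if and only if $\alpha\preceq\chi_X$ and the old test $n$ accepts $X$. In that case $n$ is the least old test accepting $X$, and $\alpha$ is the shortest prefix of $\chi_X$ selecting $n$. Conversely, if some old test accepts $X$, then such $n$ and $\alpha$ exist. So exactly the same sets are accepted as before, each by exactly one new test.

Finally, the second component $P'$ of the new test is a subset of $P_n$. If the new test accepts $L$, and $P_n(D)=L$ with $D\subseteq L$, then $L\subseteq P'(D)\subseteq P_n(D)=L$ by (1). ∎

The learners built from a normal system all use one procedure, called the *tracker*. Test $n$ is *refuted* on $\sigma$ if a member of $\mathrm{range}(\sigma)^{[k]}$ is enumerated into the complement of $P_n$ within $|\sigma|$ steps. It is *available* if it is not refuted, $n\leq|\sigma|$ and $H_n\subseteq\mathrm{range}(\sigma)$.

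Initially the tracker holds no test. After each input symbol, if the range is nonempty and the tracker holds either no test or a refuted one, it moves to the least available test, if there is one. Otherwise it does nothing.

**Lemma 10.** *On a text for a nonempty set $X$ accepted by test $n$, the tracker eventually holds $n$, and it never leaves $n$. On the text for $\emptyset$ it never holds a test.*

**Proof.** Test $n$ is never refuted and is available from some point on. From then on, the tracker moves only to tests $m\leq n$. Any test $m\neq n$ that it holds satisfies $H_m\subseteq X$ and, by normality, does not accept $X$. Such a test is eventually refuted and stays refuted. Hence the tracker reaches $n$ after finitely many moves. The last assertion is immediate. ∎

The main theorem can now be stated. The equivalence of (i) and (ii) is part of Theorem 6, but the proof below does not use that theorem.

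**Theorem 11.** *Let $\mathcal C$ be any class of co-r.e. sets.*

*(a) For each $k\in\{1,2,\ldots,*\}$, the following are equivalent:*

- *(i) $\mathcal C^{[k]}$ is $Cnsv_{co\text{-}r.e.}$ learnable;*
- *(ii) $\mathcal C^{[k]}$ is $PrudCnsv_{co\text{-}r.e.}$ learnable;*
- *(iii) some $\mathbb K$-recursive learner, on every text for a member of $\mathcal C^{[k]}$, conjectures this member at least once and never conjectures a proper superset of it;*
- *(iv) $\mathcal C$ has a $\mathbb K$-r.e. tell-tale system of order $k$;*
- *(v) $\mathcal C$ has a normal tell-tale system of order $k$.*

*(b) $\mathcal C$ is $Ex_{co\text{-}r.e.}$ learnable if and only if these conditions hold for $k=*$.*

*(c) $\mathcal C$ is $BC_{co\text{-}r.e.}$ learnable if and only if it has a $\mathbb K$-r.e., or equivalently a normal, weak tell-tale system of order $*$.*

**Proof.** (a) The implication (ii)⇒(i) is trivial, and (iv)⇒(v) is Lemma 9. A conservative learner can never leave a superset of the target, which gives (i)⇒(iii).

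For (iii)⇒(iv), let $M$ be the given learner. To each sequence $\sigma$ over $\mathbb N^{[k]}\cup\{\#\}$ assign the test $(\bigcup\mathrm{range}(\sigma),h_M(\sigma))$. These tests form a $\mathbb K$-r.e. set. The test of $\sigma$ accepts $L$ exactly when
$$\mathrm{range}(\sigma)\subseteq L^{[k]}\subseteq h_M(\sigma).$$
Each $L\in\mathcal C$ is accepted, since $M$ conjectures $L^{[k]}$ on a prefix of a text for it. If the test of $\sigma$ accepts $L\in\mathcal C$, then $\sigma$ begins a text for $L^{[k]}$. So $P=h_M(\sigma)$ equals $L^{[k]}$, and $P(\emptyset)=L$.

For (v)⇒(ii), put $Q_n=P_n\cap P_n(\emptyset)^{[k]}$. If test $n$ accepts $L\in\mathcal C$, then $H_n^{[1]}\subseteq L^{[k]}=Q_n$. Conversely, $H_n^{[1]}\subseteq L^{[k]}\subseteq Q_n$ implies that test $n$ accepts $L$. So the pairs $(H_n^{[1]},Q_n)$ form a system of order $1$ for $\mathcal C^{[k]}$. By Lemma 9, $\mathcal C^{[k]}$ has a normal system $(E_n,R_n)_{n\in\mathbb N}$ of order $1$. Define uniformly co-r.e. sets
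$$L_n=\begin{cases}R_n&\text{if }E_n\subseteq R_n;\\ \emptyset&\text{otherwise.}\end{cases}$$
Run the tracker of this system. Output a fixed index of $\emptyset$ while it holds no test, and a fixed index of $L_n$ while it holds $n$.

The tracker moves only when the data are not contained in the current conjecture, so the learner is conservative. A nonempty $L_n$ is accepted by $(E_n,R_n)$. By Lemma 10, the learner therefore learns $\emptyset$ and every $L_n$, and so it is prudent. Each member of $\mathcal C^{[k]}$ is accepted by some $(E_n,R_n)$ and hence equals $R_n=L_n$.

(b) Given a normal system of order $*$, output a fixed index of $P_n(\emptyset)$ while the tracker holds $n$, and one of $\emptyset$ while it holds no test. By Lemma 10 this is an explanatory learner for $\mathcal C$.

Conversely, let $M$ $Ex_{co\text{-}r.e.}$ learn $\mathcal C$. Take the test $(\emptyset,\emptyset)$ and, for each $\sigma$ with nonempty range, the test $(\mathrm{range}(\sigma),P_\sigma)$, where
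$$P_\sigma=\{D\in\mathbb N^{[*]}:D\subseteq h_M(\sigma)\ \wedge\ \forall\tau\in(D\cup\{\#\})^*\,[M(\sigma\tau)=M(\sigma)]\}.$$
These sets are uniformly co-r.e. The first test deals with the empty language. A nonempty $L\in\mathcal C$ is accepted by the test of any locking sequence with nonempty range.

Suppose that the test of $\sigma$ accepts $L\in\mathcal C$. Then $M$ keeps the index $M(\sigma)$ on a text for $L$ that begins with $\sigma$, so $h_M(\sigma)=L$. Hence $L\subseteq P_\sigma(\emptyset)\subseteq h_M(\sigma)=L$, and (iv) holds.

(c) The two conditions on systems are equivalent by Lemma 9. Given a normal weak system, conjecture $P_n(\mathrm{range}(\sigma))$ on input $\sigma$ if the tracker holds $n$, and $\emptyset$ if it holds no test. On a text for a nonempty $L\in\mathcal C$, the tracker settles on the test $n$ accepting $L$. The data eventually include a set $D$ with $P_n(D)=L$, and by (1) all later conjectures equal $L$. The empty set is learnt as well.

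Conversely, let $M$ $BC_{co\text{-}r.e.}$ learn $\mathcal C$. Proceed as in (b), with
$$P_\sigma=\{D\in\mathbb N^{[*]}:\forall\tau\in(D\cup\{\#\})^*\,[D\subseteq h_M(\sigma\tau)]\}.$$
These sets are again uniformly co-r.e., and locking sequences provide accepting tests. Suppose that the test of $\sigma$ accepts $L\in\mathcal C$. Since $\sigma$ begins a text for $L$, there is a $\tau\in(L\cup\{\#\})^*$ with $h_M(\sigma\tau)=L$. Put $D=\mathrm{range}(\tau)$. If $x\in P_\sigma(D)$, then $D\cup\{x\}\in P_\sigma$, and therefore $x\in h_M(\sigma\tau)=L$. Together with (1), this gives $P_\sigma(D)=L$. ∎

By condition (iii), an oracle $A\leq_T\mathbb K$ adds nothing to the power of conservative learners. Every other oracle does, and so no other oracle can replace $\mathbb K$ in Theorem 11.

**Example 12.** Let $A\not\leq_T\mathbb K$, and choose $S\in\{A,\overline A\}$ which is not $\Sigma^0_2$. The class
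$$\{\{x\}\oplus\mathbb N:x\in S\}\cup\{\{x\}\oplus D:x\notin S,\ D\text{ finite}\}$$
has an $A$-r.e. tell-tale system of order $1$ and an $A$-recursive conservative learner. It is not $BC_{co\text{-}r.e.}$ learnable.

**Proof.** For the system, take $(\{2x\},\{x\}\oplus\mathbb N)$ for $x\in S$ and $(D,D)$ for all finite $D$. The learner conjectures $\emptyset$ until the first even number $2x$ appears. Thereafter it conjectures $\{x\}\oplus\mathbb N$ if $x\in S$, and the range of its input if $x\notin S$.

Suppose that the class had a normal weak system of order $*$. If $x\in S$, some test accepts $\{x\}\oplus\mathbb N$. If $x\notin S$, no test $n$ does, for it would also accept the member $H_n\cup\{2x\}$, against maximality. Acceptance of $\{x\}\oplus\mathbb N$ by test $n$ is a $\Pi^0_1$ condition. So $S$ would be $\Sigma^0_2$. ∎

## 4 Prudent and non-U-shaped learning

With r.e. indices, prudence restricts neither explanatory learning [11] nor behaviourally correct learning [15], while U-shapes can be avoided for the former criterion but not for the latter [2]. The learners in Theorem 6 are prudent and, being conservative, non-U-shaped. The next theorem determines when both properties can be kept without conservativeness.

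For an r.e. collection $\mathcal F$ of finite sets, let $\Pi_{\mathcal F}$ be the class of all sets that include no member of $\mathcal F$.

**Theorem 13.** *For every r.e. collection $\mathcal F$ of finite sets, the following are equivalent:*

- *(i) $\Pi_{\mathcal F}$ contains no cofinite set;*
- *(ii) for both criteria $I\in\{Ex_{co\text{-}r.e.},BC_{co\text{-}r.e.}\}$, every $I$ learnable $\mathcal C\subseteq\Pi_{\mathcal F}$ has a prudent $I$ learner that is non-U-shaped on $\mathcal C$;*
- *(iii) every $Ex_{co\text{-}r.e.}$ learnable $\mathcal C\subseteq\Pi_{\mathcal F}$ is $PrudBC_{co\text{-}r.e.}$ learnable;*
- *(iv) every $Ex_{co\text{-}r.e.}$ learnable $\mathcal C\subseteq\Pi_{\mathcal F}$ has a $BC_{co\text{-}r.e.}$ learner that is non-U-shaped on $\mathcal C$.*

**Proof.** Clearly (ii) implies (iii) and (iv). Since $\Pi_{\mathcal F}$ is closed under subsets, Example 14 below shows that each of (iii) and (iv) implies (i). It remains to prove (i)⇒(ii).

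By (i), every final segment of $\mathbb N$ includes a member of $\mathcal F$, and one can be found effectively. So there is a recursive partition of $\mathbb N$ into nonempty finite intervals $J_0,J_1,\ldots$, none of which is included in a member of $\mathcal C$. Let
$$\mathcal E=\{Y:\exists j\,\forall i\,[J_i\subseteq Y\Leftrightarrow i\geq j]\}.$$
This class is disjoint from $\mathcal C$. The plan is to turn every unsound conjecture into a member of $\mathcal E$.

By Theorem 11, take a normal system of order $*$ for $\mathcal C$, weak in the behaviourally correct case. Delete from each $P_n$ all sets that include some $J_j$. The members of $\mathcal C$ are accepted by the same tests as before, and the sets $P_n(D)$ can only shrink. By (1), the result is still a normal system of the same kind. No accepted set now includes any $J_j$.

The statement "test $n$ accepts $P_n(D)$" is $\Pi^0_2$. Write it as $\forall j\exists t\,R(n,D,j,t)$ with $R$ recursive. Say that $(n,D)$ *passes level $j$* if $\exists t\,R(n,D,j,t)$ and $J_j\not\subseteq P_n(D)$. This is an r.e. condition, and all levels are passed if and only if test $n$ accepts $P_n(D)$. Put
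$$Y(n,D)=P_n(D)\cup\bigcup\{J_j:(n,D)\text{ does not pass some level }i\leq j\}.$$
A number $x\in J_j$ lies outside $Y(n,D)$ exactly when $x\notin P_n(D)$ and levels $0,\ldots,j$ are passed. Hence these sets are uniformly co-r.e. There are two cases.

- If test $n$ accepts $P_n(D)$, then $Y(n,D)=P_n(D)$.
- Otherwise, let $j$ be the least level not passed. Then $J_i\subseteq Y(n,D)$ exactly for $i\geq j$, so $Y(n,D)\in\mathcal E$.

The learner $N$ acts on input $\sigma$ as follows. If $\mathrm{range}(\sigma)$ includes some $J_j$, it takes the least such $j$ and conjectures $\mathrm{range}(\sigma)\cup\bigcup_{i\geq j}J_i$, a member of $\mathcal E$. Otherwise it consults the tracker. It conjectures $\emptyset$ if no test is held, and $Y(n,D)$ if test $n$ is held. Here $D=\emptyset$ in the explanatory case and $D=\mathrm{range}(\sigma)$ in the behaviourally correct case, and the index depends only on $n$ and $D$.

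Plainly $N$ explanatorily learns $\emptyset$ and every member of $\mathcal E$. Call a nonempty set $G$ *sound* if some test $n$ accepts $G$ and $G=P_n(D_0)$ for a finite $D_0\subseteq G$, with $D_0=\emptyset$ in the explanatory case. For such a set, (1) gives
$$Y(n,D)=P_n(D)=G\quad\text{for all finite }D\text{ with }D_0\subseteq D\subseteq G.\tag{2}$$
By Lemma 10, $N$ learns every sound set, and in particular every nonempty member of $\mathcal C$.

A nonempty conjecture of $N$ outside $\mathcal E$ has the form $P_n(D)$ and is accepted by test $n$. Its nonemptiness implies $D^{[*]}\subseteq P_n$, and so $D\subseteq P_n(D)$. Thus the conjecture is sound, and $N$ is prudent.

Finally, suppose that $N$ conjectures a nonempty $L\in\mathcal C$ on a text for $L$. Since $L\notin\mathcal E$, the test $n$ then held accepts $L$, and $L=P_n(D)$ for the current $D$. The tracker never leaves $n$, and by (2) all later conjectures equal $L$. On the text for $\emptyset$, all conjectures are $\emptyset$. So $N$ is non-U-shaped on $\mathcal C$. ∎

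Condition (i) holds for the graphs of partial functions and for the subsets of any coinfinite co-r.e. set. Hence, for either criterion, *an arbitrary class $\mathcal C$ is learnable if and only if $\{L\oplus\emptyset:L\in\mathcal C\}$ is prudently learnable*. The failure of prudence found in [12, Theorem 20] therefore depends on how the languages are coded. The following example shows that finitely many unused numbers do not repair it, and that U-shapes behave in the same way.

**Example 14.** For every cofinite set $U$ there are $Ex_{co\text{-}r.e.}$ learnable classes $\mathcal C_1,\mathcal C_2$ of recursive subsets of $U$ such that no $BC_{co\text{-}r.e.}$ learner of $\mathcal C_1$ is prudent, and no $BC_{co\text{-}r.e.}$ learner of $\mathcal C_2$ is non-U-shaped on $\mathcal C_2$.

**Proof.** Fix a recursive bijection $u:\mathbb N\times\{0,1\}\to U$, and call $B_x=\{u(x,0),u(x,1)\}$ a *block*. For a finite or infinite binary sequence $f$, let $G_f=\{u(x,f(x)):x\in\mathrm{dom}(f)\}$. For a string $\alpha$, let $\sigma_\alpha$ list $G_\alpha$ in order of $x$, and put $\widehat G_\alpha=G_\alpha\cup\bigcup_{x\geq|\alpha|}B_x$.

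Let $\mathcal S$ consist of the sets $G_{\varphi_e}$ for which $\varphi_e$ is total, binary-valued and extends $0^e1$. Such a set equals
$$V_e=U-\{u(x,1-y):\varphi_e(x)\!\downarrow\,=y\leq1\},$$
and the sets $V_e$ are uniformly co-r.e.

*Claim.* If $M$ $BC_{co\text{-}r.e.}$ learns $\mathcal S$, there are $e$ and strings $0^e1\preceq\beta\preceq\alpha$ such that $\varphi_e$ is the finite function $\alpha$ and
$$\widehat G_\alpha\subseteq h_M(\sigma_\beta)\subseteq\widehat G_{0^e1}.$$

Using the recursion theorem, define $\varphi_e$ in rounds, starting from $0^e1$. A round that begins with the string $\gamma$ has two phases.

1. Keep appending zeroes to $\varphi_e$. In parallel, search for an already defined prefix $\beta=\gamma0^j$, $j\geq1$, with $h_M(\sigma_\beta)\subseteq\widehat G_{0^e1}$. This condition is r.e. because $\widehat G_{0^e1}$ is cofinite. When $\beta$ is found, let $\alpha$ be the part of $\varphi_e$ defined so far.
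2. Leaving $\varphi_e$ unchanged, search for $z\in\widehat G_\alpha-h_M(\sigma_\beta)$. If one is found, extend $\varphi_e$ to a string $\gamma'\succeq\alpha$ with $z\in G_{\gamma'}$, and begin the next round.

Phase 1 always ends. Otherwise $G_{\gamma0^\infty}$ would belong to $\mathcal S$, and the correct conjectures of $M$ would meet the search condition. If every round ended, then $G_{\varphi_e}$ would belong to $\mathcal S$, and $M$ would err on infinitely many prefixes $\sigma_\beta$ of a text for it. So Phase 2 of some round never ends, which proves the claim.

Let $\mathcal C_1$ consist of $\mathcal S$ and all finite subsets of $U$ that include a block. An explanatory learner conjectures the range of its input once a block has appeared. Before that, it conjectures $V_e$ for the least $e$ such that $u(e,1)$ has appeared, or $\emptyset$ if there is none.

By the claim, every $BC_{co\text{-}r.e.}$ learner $M$ of $\mathcal C_1$ conjectures an infinite $X\subseteq U$ that includes a block. If $M$ learnt $X$, it would have a locking sequence for $X$ whose range includes a block. It would then fail on this range, which belongs to $\mathcal C_1$. So $M$ is not prudent.

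Let $\mathcal C_2$ consist of $\mathcal S$ and, whenever $\varphi_e$ is a finite binary string $\alpha\succeq0^e1$, of the set $G_\alpha\cup B_{|\alpha|}$ and all $Y$ with $\widehat G_\alpha\subseteq Y\subseteq\widehat G_{0^e1}$. For each member, the associated $e$ is the least $x$ such that $u(x,1)$ belongs to it. So $e$ is found in the limit. While no block has appeared, conjecture $V_e$. Once a block appears, $\varphi_e$ must be a finite string, and its length $\ell$ is found in the limit as well. Conjecture the range of the input, together with $\bigcup_{x\geq\ell}B_x$ if the range meets some $B_x$ with $x>\ell$. This is an explanatory learner for $\mathcal C_2$.

Given any $BC_{co\text{-}r.e.}$ learner $M$ of $\mathcal C_2$, take $e,\alpha,\beta$ from the claim. Both $X=h_M(\sigma_\beta)$ and its proper subset $Z=G_\alpha\cup B_{|\alpha|}$ belong to $\mathcal C_2$. Extend $\sigma_\beta$ along a text for $Z$ until $M$ conjectures $Z$, and then continue to a text for $X$. On this text $M$ abandons the correct conjecture $X$. ∎

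## 5 Indexed families of r.e. and co-r.e. sets

Gao and Stephan [12, Theorem 16] showed that $BC_{co\text{-}r.e.}$ and $Cnsv_{co\text{-}r.e.}$ coincide on uniformly recursive families. The oracle in Theorem 11 extends this to uniformly r.e. classes.

**Theorem 15.** *Every uniformly r.e. class that is $BC_{co\text{-}r.e.}$ learnable is $PrudCnsv_{co\text{-}r.e.}$ learnable.*

**Proof.** Let $A_0,A_1,\ldots$ be a uniformly r.e. listing of the class, and take a normal weak system of order $*$. The condition that test $n$ accepts $A_i$ is the conjunction of a $\Sigma^0_1$ and a $\Pi^0_1$ condition, so $\mathbb K$ decides it. When it holds, (1) gives
$$A_i=\bigcap\{P_n(D):D\subseteq A_i\text{ finite}\},$$
and a co-r.e. index of the right-hand side is computable from $n$ and $i$. If a member $L$ of the class satisfies $H_n\subseteq L\subseteq A_i$, then test $n$ accepts $L$ too, so $L=A_i$ by maximality. These pairs $(H_n,A_i)$ thus form a $\mathbb K$-r.e. system of order $1$, and Theorem 11(a) applies. ∎

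For uniformly co-r.e. classes one might hope for a condition on the given listing, as in Angluin's theorem. The existence of uniformly r.e. tell-tales for that listing is a $\Sigma^0_4$ condition, and it is known not to be necessary [12, Example 13]. The next result rules out every $\Sigma^0_4$ condition. For comparison, Beros [5] proved that, for uniformly r.e. classes and r.e. indices, explanatory learnability is $\Sigma^0_4$-complete and behaviourally correct learnability is $\Sigma^0_5$-complete.

**Theorem 16.** *Let $\mathcal L_e=\{\{x:\langle i,x\rangle\notin W_e\}:i\in\mathbb N\}$. For each of $Cnsv_{co\text{-}r.e.}$, $Ex_{co\text{-}r.e.}$ and $BC_{co\text{-}r.e.}$, the set of all $e$ such that $\mathcal L_e$ is learnable is $\Sigma^0_5$-complete.*

**Proof.** For co-r.e. $L$, acceptance of $L$ by a test and the equation $P(D)=L$ are $\Pi^0_2$ conditions. So the statement that a given r.e. set of tests is a system, or a weak system, for $\mathcal L_e$ is $\Pi^0_4$. Theorem 11 yields the upper bound.

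For hardness, let $S$ be $\Sigma^0_5$. From $e$ we compute a uniformly co-r.e. class which is $Cnsv_{co\text{-}r.e.}$ learnable if $e\in S$ and is not $BC_{co\text{-}r.e.}$ learnable otherwise.

Cofiniteness of r.e. sets is $\Sigma^0_3$-complete, and this fact relativises [17]. Apply it first relative to $\emptyset''$ and then without an oracle. This gives, effectively in $e$, uniformly co-r.e. sets $B_0,B_1,\ldots$ such that $e\in S$ if and only if almost all $B_c$ are finite. Put $A_c=\{c\}\oplus B_c\oplus\emptyset$.

Let $M_0,M_1,\ldots$ list the partial-recursive learners. The statement that $\sigma$ is a behaviourally correct locking sequence for $M_a$ on $A_c$, with all the required outputs defined, is $\Pi^0_2$. With oracle $\emptyset''$, enumerate a set $Z$ of co-r.e. indices consisting of

- an index of each $A_c$;
- for all $a\leq c$, an index of $\mathrm{range}(\sigma)$ for the first such locking sequence $\sigma$ containing $3c$, if there is one.

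There is a recursive $R$, obtained effectively from $e$, such that $i\in Z\Leftrightarrow\exists v\forall j\exists t\,R(i,v,j,t)$. The desired class consists of the uniformly co-r.e. sets
$$X_{i,v}=\bigl(\overline W_i\cap(\mathbb N\oplus\mathbb N\oplus\emptyset)\bigr)\cup\{3\langle i,v,j\rangle+2:\forall t\,\neg R(i,v,j,t)\}.$$
Its members without an element congruent to $2$ modulo $3$ are exactly the sets $\overline W_i$ with $i\in Z$.

Suppose that $e\notin S$. Given a learner $M_a$, choose $c\geq a$ with $A_c$ infinite. If $M_a$ learns $A_c$, the class contains the range of a locking sequence for $A_c$, and $M_a$ fails on that finite set.

Suppose that $e\in S$. Apart from $A_c$, the class contains at most $c+1$ subsets of $A_c$, all of them finite. For each of the finitely many infinite $A_c$, choose a finite $H_c\subseteq A_c$ lying in none of these subsets. Take the tests $(H_c,A_c)$ for these $c$, the tests $(D,D)$ for all finite $D$, and all tests $(\{3\langle i,v,j\rangle+2\},X_{i,v})$. Every member is accepted by one of them. No test accepts a member other than its own second component. So they form an r.e. system of order $1$, and the class is conservatively learnable. ∎

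## 6 Separations

It is known that $PrudEx_{co\text{-}r.e.}$ is more powerful than $Cnsv_{co\text{-}r.e.}$ [12, Theorem 21]. The orders of tell-tale systems divide this gap into infinitely many levels, and the finite levels do not exhaust it.

**Theorem 17.** *For every $k\geq1$, some $PrudEx_{co\text{-}r.e.}$ learnable class of recursive sets has an r.e. tell-tale system of order $k+1$ but no $\mathbb K$-r.e. weak system of order $k$. Some $PrudEx_{co\text{-}r.e.}$ learnable class of recursive sets has no $\mathbb K$-r.e. weak system of any finite order.*

**Proof.** For the first assertion let $b(x)=k$ and $r=k+1$. For the second let $b(x)=x+1$ and $r=*$. Call $B_x=\{2\langle x,y\rangle+1:y\leq b(x)\}$ a *block*. All strings and functions $f$ below satisfy $f(x)\leq b(x)$ on their domains. Put
$$A(e,f)=\{2e\}\cup\{2\langle x,y\rangle+1:x\in\mathrm{dom}(f),\ y\leq b(x),\ y\neq f(x)\},$$
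and for a string $\alpha$ let $\widehat A(e,\alpha)=A(e,\alpha)\cup\bigcup_{x\geq|\alpha|}B_x$. Let $V$ be the coinfinite recursive set formed by the even numbers and all blocks. The class $\mathcal C$ consists of the sets $A(e,\varphi_e)$ with $\varphi_e$ total and bounded by $b$, and of the finite subsets of $V$ that include a block.

For a system of order $r$, take the tests $(D,D^{[r]})$ for finite $D$ and the tests $(\{2e\},Q_e)$. Here $Q_e$ consists of those members of $\mathbb N^{[r]}$ that include no block and are contained in the co-r.e. set
$$\Bigl(\{2e\}\cup\bigcup_xB_x\Bigr)-\{2\langle x,\varphi_e(x)\rangle+1:\varphi_e(x)\!\downarrow\}.$$
Every block belongs to $\mathbb N^{[r]}$, so $(\{2e\},Q_e)$ accepts no finite member of $\mathcal C$. Its only possible infinite member is $A(e,\varphi_e)$. If $\varphi_e$ is total and bounded by $b$, this set is accepted, and it equals $Q_e(\emptyset)$ because blocks have at least two elements. So these tests form a system. By Remark 8 and Theorems 11 and 13, $\mathcal C$ is $PrudEx_{co\text{-}r.e.}$ learnable.

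Now let $k$ be finite with $b(x)\geq k$ for almost all $x$. By Lemma 9 it suffices to refute the existence of a normal weak system $(H_n,P_n)_{n\in\mathbb N}$ of order $k$. Given such a system and a number $e$, start with the empty string $\alpha_0$. Let $\alpha_{n+1}$ be the first proper extension $\beta$ of $\alpha_n$ found to satisfy the r.e. condition
$$H_n\not\subseteq\widehat A(e,\beta)\quad\text{or}\quad A(e,\beta)^{[k]}\not\subseteq P_n.\tag{3}$$

Suppose that there is no such $\beta$. Choose a proper extension $\gamma$ of $\alpha_n$ with $b(x)\geq k$ for all $x\geq|\gamma|$. A member of $\widehat A(e,\gamma)^{[k]}$ omits an element of each block $B_x$ with $x\geq|\gamma|$. It therefore lies in $A(e,\beta)^{[k]}$ for some $\beta\succeq\gamma$, and hence in $P_n$. Also $H_n\subseteq\widehat A(e,\gamma)$. So test $n$ accepts both $\widehat A(e,\gamma)$ and its finite subset $H_n\cup B_{|\gamma|}\in\mathcal C$, against maximality.

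Thus $f_e=\bigcup_n\alpha_n$ is total and recursive, uniformly in $e$. By the recursion theorem, $\varphi_e=f_e$ for some $e$. Then $A(e,f_e)\in\mathcal C$. But this set lies between $A(e,\alpha_{n+1})$ and $\widehat A(e,\alpha_{n+1})$ for every $n$, so by (3) no test accepts it. This is a contradiction. ∎

Gao and Stephan asked whether a uniformly co-r.e. class of recursive sets can be $Ex_{r.e.}$ learnable without being $BC_{co\text{-}r.e.}$ learnable. The answer is positive. The sets $A_e$ below are a variant of their uniformly r.e. example [12, Theorem 24], and the added sets $B_e$ make a co-r.e. listing possible.

**Theorem 18.** *Some uniformly co-r.e. class of recursive sets is $Ex_{r.e.}$ learnable and is not $BC_{co\text{-}r.e.}$ learnable.*

**Proof.** Let $\mathcal C$ consist of $\emptyset$ and the recursive sets
$$A_e=\{e\}\oplus\{x:x<|W_e|\}\oplus\emptyset,\qquad B_e=\{e\}\oplus\mathbb N\oplus\{s:s\text{ is least with }W_{e,s}=W_e\}.$$
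The condition $W_{e,s}=W_e$ is $\Pi^0_1$. Given that it holds, $s$ is least exactly when $s=0$ or $W_{e,s-1}\neq W_{e,s}$. So the $B_e$ are uniformly co-r.e., as are the sets
$$A_{e,s}=\begin{cases}\{e\}\oplus\{x:x<|W_{e,s}|\}\oplus\emptyset&\text{if }W_{e,s}=W_e;\\ \emptyset&\text{otherwise.}\end{cases}$$
If $W_e$ is finite, then $A_e$ is one of the $A_{e,s}$. If $W_e$ is infinite, then $A_e=B_e$. Hence $\emptyset$, the $A_{e,s}$ and the $B_e$ form a uniformly co-r.e. listing of $\mathcal C$.

An $Ex_{r.e.}$ learner conjectures $\emptyset$ until a number $3e$ appears. It then outputs an r.e. index of $A_e$, and switches to $\{e\}\oplus\mathbb N\oplus\{s\}$ once a number $3s+2$ has been seen.

Suppose that $\mathcal C$ had a normal weak system of order $*$. Then
$$W_e\text{ is infinite}\iff\exists n\,[H_n\subseteq A_e\text{ and test }n\text{ accepts }\{e\}\oplus\mathbb N\oplus\emptyset].$$
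Indeed, if $W_e$ is infinite, then $A_e=\{e\}\oplus\mathbb N\oplus\emptyset$, and some test accepts it. Conversely, a test as on the right also accepts $A_e$, so maximality forces $A_e=\{e\}\oplus\mathbb N\oplus\emptyset$. The right-hand side is $\Sigma^0_2$, whereas infinity of $W_e$ is $\Pi^0_2$-complete. By Theorem 11(c), $\mathcal C$ is not $BC_{co\text{-}r.e.}$ learnable. ∎

## 7 Conclusion

The tell-tale condition for conservative learning with co-r.e. indices is the first level of a strict hierarchy. Theorem 11 identifies the top level with explanatory learning and its weak form with behaviourally correct learning, without assuming any listing of the class. Theorem 13 shows that prudence and the absence of U-shapes can be guaranteed throughout $\Pi_{\mathcal F}$ exactly when $\Pi_{\mathcal F}$ contains no cofinite set. On uniformly r.e. classes all the levels coincide. On uniformly co-r.e. classes each of the three criteria is $\Sigma^0_5$-complete, so the characterisations have the least possible arithmetical complexity.
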